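# Steered Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioned learned Bloom filter saves space according to the KL divergence between its model's outputs on keys and on non-keys. We ask how much of the model a query must evaluate to obtain this saving. If the model reads independent, identically distributed features, then partitioned, sandwiched and cascaded filters that evaluate a fraction $p$ of them save at most a fraction $p$ of the divergence. We beat this bound by letting the stored bits steer which features a query reads.

For static key sets, fully random hashing and a fixed model, we show that a convex program gives the asymptotic space per key achievable with $d$ evaluations per query. On random instances over a large universe, no data structure does better. We then solve the program asymptotically for many weak i.i.d. binary features and a small false positive rate $F$. If the model saves $D$ of the usual $\ln(1/F)$ nats per key, with the ratio bounded away from one, then evaluating a fraction $D/\ln(1/F)$ of it is necessary and sufficient to keep asymptotically all of that saving. We also give an upper bound for additive models that needs no independence assumption.

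## 1 Introduction

A Bloom filter answers membership queries for a set of keys, with occasional false positives and no false negatives [Bloom 1970]. Over a large universe, false positive rate $F$ costs $L=\ln(1/F)$ nats per key. (One nat is $\log_2 e$ bits.) Learned Bloom filters lower this cost with a model that scores how much an input resembles a key [Kraska et al. 2018, Mitzenmacher 2018].

The partitioned learned Bloom filter (PLBF) of [Vaidya et al. 2020] gives each range of scores its own backup filter. For small $F$, it saves $D$ nats per key, where $D$ is the KL divergence between the key and non-key distributions over these ranges.

To choose a backup filter, the PLBF computes the score. For a forest, this means running every tree. For a linear model, it means extracting every feature. This work matters: [Sabale et al. 2026] report that inference makes learned filters up to $10^4$ times slower than competing filters. There are three familiar remedies, each with a limitation.

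**Filtering first:** A filter placed before the model discards many non-keys cheaply. Every key, and every surviving non-key, still pays for the whole model.

**Evaluating a subset:** A query can use only some of the features. With i.i.d. features, a tenth of them carries a tenth of the divergence.

**Stopping early:** The cascaded filter of [Sato and Matsui 2025] interleaves weak learners with filters and can exit at any stage. With i.i.d. features its saving is still limited in proportion to the average number evaluated on a key (Proposition 1).

These limits suggest that a filter cannot benefit from features that it does not read. We show that it can. The builder sees all the features of every key. It can therefore use the bits that would have held a fingerprint to direct a key's query toward a favorable subset of its features. A non-key receives a random subset, which is rarely favorable. We call this design a *steered learned Bloom filter* (SLBF). For static key sets and fully random hash functions, we prove the following.

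1. **The optimal space.** For any fixed model and a budget of $d$ evaluations per query, the SLBF attains the value of a convex program as the number of keys grows. On random instances over a large universe, this is optimal among all data structures, including those that evaluate the model on other inputs (Theorems 2 and 3).
2. **Additive models.** Suppose the log-likelihood ratio is a sum of possibly dependent terms whose ranges have total length $O(W)$. Then $O(W^2/(\eta L)+L)$ evaluations come within $(\eta+O(1/L))(D+1)$ nats per key of the best PLBF (Corollary 5).
3. **A sharp threshold.** Take many weak i.i.d. binary features, and let $F\to0$ with $D/L$ bounded away from one. Writing $y_+=\max(y,0)$, the optimal saving from evaluating a fraction $p$ of the features is (Theorem 6)
$$D-\frac{(\sqrt D-\sqrt{pL})_+^2}{1-p}+o(D).$$

In this last setting, *the fraction of the model that must be evaluated equals the fraction of the space that the model saves*. The effect appears at ordinary false positive rates. With $F=0.001$ and $D=1$, an SLBF that reads 10% of the features keeps at least 92% of the saving, while the earlier designs keep at most 10%.

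## 2 Background

### 2.1 Standard Filters and Seed Search

The bound of $L$ nats per key for filters without a model is due to [Carter et al. 1978]. [Guo and Li 2026] extend it to general error measures by a mutual information argument. Our lower bound has a similar outline, but must also handle a model that the query can probe.

Our construction hashes keys into small buckets and stores the first successful random seed for each bucket. This is a standard technique in perfect hashing; see [Belazzougui et al. 2009] and [Lehmann et al. 2025]. Here the seed determines which parts of a model are evaluated.

### 2.2 Learned Bloom Filters

Let $S\subset U$ be a set of $n$ keys. The model has $T$ components, such as trees or features, whose outputs on $x$ form the vector $z(x)=(z_1(x),\dots,z_T(x))$. Computing one $z_t(x)$ is one *evaluation*. Let $G$ and $H$ be the distributions of $z(x)$ over keys and over non-key queries. We assume that they are known and have the same finite support $Z$.

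The *saving* of a filter is $L$ minus its space per key. We omit the size of the model, which is fixed as $n$ grows.

Suppose every $z\in Z$ is given its own region. The KKT conditions, used as in [Vaidya et al. 2020], give the optimal PLBF rates
$$\varphi(z)=\min\{1,\lambda G(z)/H(z)\},\tag{1}$$
where $\lambda\ge F$ is chosen so that $\mathbb E_H\varphi=F$. The saving is at most $D_{KL}(G\|H)$, with equality when no rate is capped. [Bercea et al. 2022] prove that related rates are nearly optimal when the relevant probabilities are available at no cost.

We call a filter *unsteered* if it has the following form.

- It chooses components using only the outputs already seen and hash coins that are independent of the data.
- The resulting transcript $\Pi$ determines a list of independent backup filters, whose rates have product $r(\Pi)$.
- A key is inserted into all of these filters, at a cost of at least $\ln(1/r(\Pi))$. A query must pass all of them.

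The original, sandwiched, partitioned and cascaded designs are all unsteered.

**Proposition 1.** *An unsteered filter saves at most $D_{KL}(G_\Pi\|H_\Pi)$, the divergence between the transcript distributions of keys and non-keys. If the components are i.i.d. under both $G$ and $H$, and a key causes $pT$ evaluations on average, this equals $p\,D_{KL}(G\|H)$.*

The proof is in Appendix A.

### 2.3 Subsampling and Advice

We use an unbiased estimator of the exponential of a sum. The idea of substituting such an estimator for a likelihood comes from pseudo-marginal and exact minibatch Monte Carlo [Andrieu and Roberts 2009, Zhang et al. 2020]. The batch size in the latter work is quadratic in the total range of the terms, like our $W^2$. Trade-offs between advice length and queries also appear in non-interactive proofs of proximity [Gur and Rothblum 2015]. To our knowledge, neither idea has been applied to the space of a learned filter.

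## 3 Steered Learned Bloom Filter (SLBF)

### 3.1 Design

A *test of depth $d$* is a randomized, possibly adaptive procedure that evaluates at most $d$ components of an input and then accepts or rejects. Let $f(z)$ be its acceptance probability on outputs $z$. A test may reject keys, even most of the time.

The SLBF turns a test into a filter. It hashes the keys into small buckets. For each bucket it stores the first seed $\sigma$ such that every key $x$ in the bucket passes the test, with coins obtained by hashing $(x,\sigma)$. A query looks up its bucket's seed and runs the test once.

**Theorem 2.** *Assume fully random hash functions, and fix a test with $f>0$ on $Z$. For every set $S$ of $n$ keys, the SLBF has no false negatives and accepts each non-key $x$ with probability at most $f(z(x))$. Its expected size is at most*
$$\sum_{x\in S}\ln\frac1{f(z(x))}+o(n).$$
*A query runs the test at most once. Construction runs it $n^{1+o(1)}$ times in expectation.*

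The proof is in Appendix A. The size is exactly the PLBF objective for rates $f$, but the query never computes $f(z(x))$. It only flips a coin with that bias.

For example, consider a forest whose score $s$ is the fraction of trees voting yes, with the votes uniformly arranged given $s$. Let non-key scores be uniform on $\{1/T,\dots,(T-1)/T\}$, let $G/H=2s$, and let $F\le1/2$. The test picks *one* random tree and, if it votes yes, accepts with probability $2F$. Then $f=2Fs$, which is Eq. 1. One evaluation thus gives the saving of the whole forest, which tends to $\ln2-\frac12\approx0.193$ as $T$ grows. By Proposition 1, one unsteered evaluation saves at most $0.057$ in the same limit.

### 3.2 General Optimization Formulation

Let $\mathcal F_d$ be the set of acceptance functions of tests of depth $d$. It is the convex hull of the finitely many functions on $Z$ computed by decision trees of depth at most $d$. Choosing the best test is the convex program
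$$R_d(F)=\min_{f\in\mathcal F_d}\ \mathbb E_G\ln\frac1f\qquad\text{subject to}\quad \mathbb E_H f\le F.\tag{2}$$
At the extremes, $R_0(F)=L$, and $R_T(F)$ is the space of the optimal PLBF in Eq. 1.

To compare with arbitrary data structures, we use a *random instance*. The set $S$ is a uniformly random $n$-subset of $U$. Given $S$, the vectors $z(x)$ are independent, with law $G$ for keys and $H$ for non-keys.

The builder sees the whole instance and a shared random string, and outputs a bit string $M$. The query algorithm sees $x$, all of $M$ and the random string. It may adaptively evaluate $d$ values $z_t(y)$, at any elements $y\in U$. It must accept every key. It must accept a uniformly random non-key with probability at most $F$, averaged over all the randomness.

**Theorem 3.** *Fix $G,H,F$ and $d$, and let $n\to\infty$ with $|U|/n\to\infty$. The minimum expected size of such a filter on a random instance is $nR_d(F)+o(n)$ nats.*

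The upper bound follows from Theorem 2. The lower bound is proved in Appendix B.

### 3.3 Solving the Optimization Problem

Some structure is needed, since a parity model saves nothing until every component is read (Appendix E). We consider *additive* scores
$$s(z)=s_0+\sum_{t=1}^T s_t(z_t),$$
as produced by linear models, boosted trees and linearly rescaled forests. Our target rates are $\varphi=\min\{1,e^s\}$.

We call the model *calibrated* if $\ln(G/H)-s$ is constant. In that case, a suitable $s_0$ makes $\varphi$ the optimal rates of Eq. 1.

#### 3.3.1 Solving a Relaxed Problem

First allow a test to output any nonnegative number in place of an acceptance probability. Suppose $s_t$ takes values in an interval of length $2w_t>0$. Put $a_t=\tanh w_t\le w_t$ and $W=\sum_t a_t$. Since $[e^{-w_t},e^{w_t}]=\cosh(w_t)\cdot[1-a_t,1+a_t]$, there is a constant $c>0$ with
$$e^{s(z)}=c\prod_t(1+v_t),\qquad v_t=v_t(z_t)\in[-a_t,a_t].$$
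Form a set $I$ by including each $t$ independently with probability $p_t\in[a_t,1]$. Evaluate the components in $I$ and output
$$\hat\varphi=c\prod_{t\in I}\left(1+\frac{v_t}{p_t}\right).\tag{3}$$
Every factor is nonnegative, and $(1-p_t)+p_t(1+v_t/p_t)=1+v_t$. Hence $\mathbb E\hat\varphi=e^{s(z)}$ for every $z$. With $p_t=a_t$, the relaxed test reproduces $e^s$ exactly, using $W$ evaluations in expectation.

#### 3.3.2 From the Relaxed Problem to the General Problem

A real test must cap $\hat\varphi$ at one. Let $m(z)=\ln(1/\varphi(z))$ be the space that a PLBF with rates $\varphi$ spends on a key with outputs $z$. The cap matters only when the estimate is too large by a factor of $e^{m(z)}$. The estimator can therefore be very noisy at almost no cost.

**Theorem 4.** *Take any additive score, $\epsilon\in(0,\frac12]$ and $\gamma\in(0,1)$. Set*
$$\ell=\ln\frac1\gamma,\qquad d_0=\sum_t\min\left\{1,\frac{a_t}\epsilon\right\}\le\frac W\epsilon,\qquad V=\frac{\sum_t a_t(\epsilon-a_t)_+}{2(1-\epsilon)^4}.$$
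*There is a test of depth at most $d_0+\sqrt{2d_0\ell}+\ell$ such that, for every $z$:*

1. *$\gamma\le f(z)\le\varphi(z)+2\gamma$.*
2. *$\ln(1/f(z))\le m(z)+V+1/e$.*
3. *If $m(z)>0$ and $m(z)\ge(1+2\theta)V$ for some $\theta\in(0,1]$, then*
$$\ln\frac1{f(z)}\le m(z)-\ln\left(1-e^{-\theta^2m(z)/3}\right).$$

This theorem assumes nothing about $G$ or $H$. When $1\ll m\ll W$, it shows that $d_0\approx W^2/(2m)$ suffices to make the extra space negligible for every key with $m(z)\ge m$. For calibrated models, few keys have small $m(z)$ unless the saving is large. This gives a bound on the total space.

**Corollary 5.** *Take a calibrated additive model, with $L\ge1$ and $\eta\in(0,1]$. Let $\Delta=L-R_T(F)$ be the saving of the optimal PLBF. For some $d=O(W^2/(\eta L)+L)$,*
$$R_d(F)\le R_T(F)+\big(\eta+O(1/L)\big)(\Delta+1).$$
*The implied constants are absolute.*

Both results are proved in Appendix C. The term $W^2/L$ falls as $F$ decreases, because a stricter filter has more bits with which to steer.

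#### 3.3.3 Finding the Optimal Trade-off for Weak Features

The *weak feature model* has $Z=\{-1,1\}^T$, with $H$ uniform. Under $G$, the coordinates are independent with mean $\delta=\sqrt{2D/T}$. Thus $D_{KL}(G\|H)\to D$ as $T\to\infty$.

Let $\bar\Phi$ be the standard normal upper tail. Define $\tau$ by $\bar\Phi(\tau)=F$, and put $L'=\tau^2/2$. For $F<1/2$ we have $L'\le L$, and $L'=L-O(\log L)$ as $F\to0$.

**Theorem 6.** *Fix $p\in(0,1)$, $F\in(0,\frac12)$ and $0<D<L'$. Put $q=\min\{p,D/L'\}$ and*
$$\Psi(y)=D-\frac{(\sqrt D-\sqrt{py})_+^2}{1-p}.$$
*In the weak feature model, the optimal saving $\Delta_T=L-R_{\lfloor pT\rfloor}(F)$ satisfies*
$$\Psi(L')-\frac q{2(1-q)}\ \le\ \liminf_{T\to\infty}\Delta_T\ \le\ \limsup_{T\to\infty}\Delta_T\ \le\ \Psi(L).$$
*If $F\to0$ with $D/L$ bounded away from one, both bounds are $\Psi(L)+o(D)$, uniformly in $p$.*

The proof is in Appendix D. The test behind the left inequality reads a random subset of the features and accepts if their sum is large.

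In this limit, $p=D/L$ keeps a $1-o(1)$ fraction of the saving. If $p\le(1-\eta)D/L$ for a fixed $\eta>0$, then by Theorem 3 every data structure loses a constant fraction of it. An unsteered filter needs $p=1-o(1)$, so steering reduces the evaluations by a factor of $(1+o(1))L/D$.

This model is calibrated and additive, with $W=T\delta$. Its threshold $TD/L$ equals $W^2/(2L)$, so the dependence on $W^2/L$ in Corollary 5 cannot be improved.

## 4 Evaluation

We evaluate the proved bounds numerically; we have not run experiments. We use the weak feature model with $D=1$ and $F=0.001$, letting $n\to\infty$ and then $T\to\infty$. The SLBF column comes from Eq. 8 in Appendix D and is rounded down. The last column is $\Psi(L)$, rounded up. Savings are in nats per key, and the full model saves 1.

| Features read | Unsteered saving, at most | SLBF saving, at least | Any filter's saving, at most |
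|---|---|---|---|
| 2% | 0.02 | 0.55 | 0.60 |
| 5% | 0.05 | 0.76 | 0.83 |
| 10% | 0.10 | 0.92 | 0.97 |
| 15% | 0.15 | 0.97 | 1.00 |

The gain is greatest when the model saves a modest share of the space.

These figures leave out two costs. First, the SLBF stores the whole model, whereas a filter that reads a fixed subset of components can discard the rest. Second, the seed search is exponential in the bucket size, while the space overhead shrinks only about inversely with it. The construction is near-linear asymptotically, but we do not claim that it is practical at this value of $F$.

## 5 Conclusion

A learned filter can obtain the space saving of a score without computing that score. With a budget of evaluations, the asymptotically optimal space on random instances is the PLBF objective restricted to rates that a shallow randomized test can realize. For weak i.i.d. features and small $F$, a fraction $D/\ln(1/F)$ of the model is necessary and sufficient for essentially the full saving. It remains open to replace the seed search with a practical construction, and to support insertions.

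## A Space Used With and Without Steering

We repeatedly use the variational inequality
$$\mathbb E_P\psi\le D_{KL}(P\|Q)+\ln\mathbb E_Qe^\psi.\tag{4}$$
In particular, if $P$ is supported on an event $E$, then $D_{KL}(P\|Q)\ge\ln(1/Q(E))$.

**Proof of Proposition 1.** The false positive rate is $\mathbb E_H r(\Pi)\le F$. Eq. 4 with $\psi=\ln r$ gives
$$\mathbb E_G\ln(1/r)\ge L-D_{KL}(G_\Pi\|H_\Pi).$$
For i.i.d. components, apply the chain rule to the transcript. The coins and the choices of indices contribute nothing. Each newly evaluated component contributes $D_{KL}(G\|H)/T$. ∎

**Proof of Theorem 2.** Let $\gamma=\min_Zf$ and $\ell=\ln(1/\gamma)$. Put $b=\lceil\sqrt{\ln n}\rceil$, and hash the universe into $B=\lceil n/b\rceil$ buckets.

*Large buckets.* Flag each bucket with more than $2b$ keys, using one bit per bucket. Store the keys of these buckets in a standard filter of rate at most $\gamma$, which answers all queries to flagged buckets. By a Chernoff bound, a given key lies in a flagged bucket with probability at most $e^{-b/3}$. This filter therefore has expected size $O(n(1+\ell)e^{-b/3})$.

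*Seeds.* In any other bucket, the first successful seed $\sigma\ge1$ is geometric with mean $\prod_x1/f(z(x))$, where $x$ ranges over the bucket's keys. By Jensen's inequality,
$$\mathbb E\ln\sigma\le\sum_x\ln\frac1{f(z(x))}.$$
Give flagged buckets the seed 1, and concatenate the binary representations of all seeds. Their total length $\Lambda$ satisfies
$$\mathbb E\Lambda\le B+\sum_{x\in S}\log_2\frac1{f(z(x))}.$$

*Locating a seed.* The Elias–Fano representation stores $B$ increasing positions in $[\Lambda]$ in $B\log_2(\Lambda/B)+O(B+\log\Lambda)$ bits, with constant-time access (see [Okanohara and Sadakane 2007]). We use it for the seed boundaries. By concavity, its expected size is $O(B\log(2+b\ell))$. The total overhead per key is thus
$$O\!\left(\frac{\log(2+b\ell)}b+(1+\ell)e^{-b/3}\right)=o(1).$$
The expected number of test runs during construction is at most $n\gamma^{-2b}=n^{1+o(1)}$.

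*Errors.* Keys pass by construction. For a non-key $x$, the hash values of the pairs $(x,\sigma)$ are independent of everything the builder used. So $x$ is accepted with probability $f(z(x))$ in an unflagged bucket, and at most $\gamma$ in a flagged one. ∎

## B Lower Bound for Arbitrary Filters

We prove the lower bound in Theorem 3. Suppose that along some sequence of instances,
$$\frac{(\ln2)\,\mathbb E|M|}{n}\to\mu<R_d(F)\le L.$$
Write $u=|U|$, and let $\omega$ be the shared random string, which includes any coins used by queries. We call $z(x)$ the *row* of $x$.

Fix an integer $K\ge2$ and put $N=Kn$. Let $X$ consist of $S$ and $N-n$ uniformly chosen non-keys.

For $x\in U$ and $z\in Z$, run the query on $x$ with memory $M$, replacing the row of $x$ by $z$ and leaving the other rows unchanged. Call the answer $A_x(z)\in\{0,1\}$. Then $A_x\in\mathcal F_d$.

Let $\Gamma(x)$ be the set of elements other than $x$ that are probed in any of these $|Z|$ runs. Thus $|\Gamma(x)|\le d|Z|$. Put
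$$Y=X\cap\bigcup_{x\in X}\Gamma(x).$$

**Step 1: $\mathbb E|Y|=o(n)$.** Condition on $\omega$ and all the rows. Let $C=\max_Z(G/H)/\min_Z(G/H)$. The likelihoods of the rows under any two values of $X$ differ by a factor of at most $C^n$. Since $X$ is uniform a priori, each value of $X$ has conditional probability at most $C^n/\binom uN$.

Fix any candidate memory string. This fixes $\Gamma$. Let $j=\lceil\eta N\rceil$ for a small $\eta>0$. We count the sets $X$ with $|Y|\ge4j$.

Assign each $y\in Y$ a parent $x\in X$ with $y\in\Gamma(x)$. Under a uniformly random red/blue coloring of $X$, each $y$ is red with a blue parent with probability $1/4$. So some $j$-subset $Y'\subseteq Y$ has all its parents in $X\setminus Y'$. The set $X$ is then determined by $X\setminus Y'$ together with a subset of $\bigcup_{x\in X\setminus Y'}\Gamma(x)$. The number of such sets is at most
$$\binom u{N-j}2^{Nd|Z|}\le\binom uN\left(\frac N{u-N}\right)^j2^{Nd|Z|}.$$
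Take a union bound over memory strings of length at most $n/\eta$, and apply Markov's inequality to $|M|$. For large $n$,
$$\Pr[|Y|\ge4j]\le2\eta L+2^{n/\eta+1}\,C^n\,2^{Nd|Z|}\left(\frac N{u-N}\right)^j.$$
The last term tends to zero because $u/n\to\infty$. Since $|Y|\le N$ and $\eta$ is arbitrary, $\mathbb E|Y|=o(n)$.

**Step 2: reduction to one element.** List $X$ as $x_1<\dots<x_N$, and put $\xi_i=(\mathbf 1[x_i\in S],z(x_i))$. Let $\mathcal C$ consist of $\omega$, $X$ and the rows outside $X$. The vector $\xi$ is independent of $\mathcal C$.

Let $M'$ consist of $M$, $Y$ and the rows of $Y$. Together, $M'$ and $\mathcal C$ contain every other row probed by the runs defining $A_{x_i}$. Hence they determine every $A_{x_i}$.

Write $\operatorname{Ent}$ for entropy and $h$ for binary entropy, both in nats. The string $M$ has entropy at most $(\ln2)\mathbb E|M|+O(\log n)$. Given $X$, the set $Y$ and its rows have entropy at most
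$$Nh(\mathbb E|Y|/N)+\mathbb E|Y|\ln|Z|=o(n).$$
Therefore $I(\xi;M',\mathcal C)\le\operatorname{Ent}(M'\mid\mathcal C)\le\mu n+o(n)$.

The $\xi_i$ are dependent only because exactly $n$ of them are keys, so
$$\sum_i\operatorname{Ent}(\xi_i)-\operatorname{Ent}(\xi)=Nh(1/K)-\ln\binom Nn\le\ln(N+1).$$
Data processing and subadditivity of conditional entropy now give
$$\sum_iI(\xi_i;A_{x_i})\le I(\xi;M',\mathcal C)+\ln(N+1)\le\mu n+o(n).$$
Choose $i$ uniformly, and write $(\xi_*,A)=(\xi_i,A_{x_i})$. The $\xi_i$ are identically distributed, so $\xi_*$ is independent of $i$. Hence $I(\xi_*;A)\le I(\xi_*;A\mid i)$, and
$$K\,I(\xi_*;A)\le\mu+o(1).\tag{5}$$

**Step 3: extracting a test.** Let $P_A$ be the law of $A$, and put $f(z)=\Pr[A(z)=1]$ for each fixed $z$. Then $f\in\mathcal F_d$. The left side of Eq. 5 equals $D_1+(K-1)D_0$, where
$$D_1=\mathbb E_{z\sim G}\,D_{KL}(P_{A\mid\text{key},z}\|P_A),\qquad D_0=D_{KL}(P_{z,A\mid\text{non-key}}\|H\times P_A).$$
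Keys are always accepted, so $P_{A\mid\text{key},z}$ is supported on $\{A(z)=1\}$. Thus $D_1\ge\mathbb E_G\ln(1/f)$.

The event $A(z)=1$ has probability at most $F$ for a non-key, and probability $\mathbb E_Hf$ under $H\times P_A$. Pinsker's inequality gives $D_0\ge2(\mathbb E_Hf-F)_+^2$. For large $n$, it follows that
$$\mathbb E_G\ln\frac1f\le\mu+o(1),\qquad\mathbb E_Hf\le F+\zeta,\qquad\text{where }\zeta=\sqrt{\frac L{2(K-1)}}.$$
The function $fF/(F+\zeta)$ is feasible in Eq. 2, so $R_d(F)\le\mu+\ln(1+\zeta/F)$. Letting $K\to\infty$ contradicts $\mu<R_d(F)$. ∎

## C Tests for Additive Models

**Proof of Theorem 4.** Put $p_t=\min\{1,a_t/\epsilon\}$. The test is as follows.

1. With probability $\gamma$, accept.
2. Otherwise draw $I$. If $|I|>d_0+\sqrt{2d_0\ell}+\ell$, accept without evaluating anything.
3. Otherwise compute $\hat\varphi$ from Eq. 3, and accept with probability $\min\{1,\hat\varphi\}$.

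By Bernstein's inequality, $I$ exceeds the limit in step 2 with probability at most $e^{-\ell}=\gamma$. Fix $z$, and let $f_0=\mathbb E\min\{1,\hat\varphi\}$, with no limit on $|I|$. Then
$$\max\{\gamma,f_0\}\le f\le f_0+2\gamma.$$
Jensen's inequality gives $f_0\le\varphi$. This proves part 1. For the other parts it suffices to bound $f_0$ from below.

Write $\hat\varphi=e^s\rho$ and $\rho=\prod_t\rho_t$, where
$$\rho_t=\frac{1+\mathbf 1[t\in I]\,v_t/p_t}{1+v_t}.$$
The $\rho_t$ are independent with mean one. If $p_t=1$, then $\rho_t=1$. Otherwise $|v_t|\le a_t<\epsilon$ and $|v_t|/p_t\le\epsilon$, so
$$\rho_t\ge1-\epsilon,\qquad\operatorname{Var}\rho_t=\frac{v_t^2(1/p_t-1)}{(1+v_t)^2}\le\frac{a_t(\epsilon-a_t)}{(1-\epsilon)^2}.$$
On $y\ge1-\epsilon$, the second derivative of $-\ln y$ is at most $(1-\epsilon)^{-2}$. For $\theta\in(0,1]$, that of $y^{1+\theta}$ is at most $\theta(1+\theta)(1-\epsilon)^{-2}$. Apply Taylor's theorem at $y=1$ to each $\rho_t$, and combine the factors using independence. This gives
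$$\mathbb E[-\ln\rho]\le V,\qquad\mathbb E\rho^{1+\theta}\le e^{\theta(1+\theta)V}.\tag{6}$$

For part 2, note that $\min\{1,e^s\rho\}\ge\varphi\min\{1,\rho\}$ and $(\ln y)_+\le y/e$. By Jensen's inequality,
$$\ln\frac1{f_0}\le m+\mathbb E(-\ln\rho)_+=m+\mathbb E[-\ln\rho]+\mathbb E(\ln\rho)_+\le m+V+\frac1e.$$

For part 3, $m>0$ implies $e^s=e^{-m}$. Since $\min\{1,y\}\ge y-y^{1+\theta}$ for $y\ge0$, Eq. 6 gives
$$f_0\ge e^{-m}\left(1-e^{-\theta m+\theta(1+\theta)V}\right).$$
When $V\le m/(1+2\theta)$, the inner exponent is at most $-\theta^2m/(1+2\theta)\le-\theta^2m/3$. ∎

**Proof of Corollary 5.** Apply Theorem 4 to the rates in Eq. 1, with $\gamma=F^2$ and $\epsilon=\min\{\frac12,\eta L/(48W)\}$. Then
$$V\le8\epsilon W\le\frac{\eta L}6,\qquad d_0\le2W+\frac{48W^2}{\eta L}.$$
Since $2W\le W^2/L+L$, the depth is as claimed.

Because $\lambda\ge F$, we have $(m-L)_+\le(\ln(H/G))_+\le H/(eG)$. Also $\mathbb E_G(L-m)=\Delta$. Hence $\mathbb E_G(L-m)_+\le\Delta+1/e$, and Markov's inequality gives
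$$\Pr_G[m<L/2]\le\frac{2(\Delta+1/e)}L.$$
By part 2, these keys add at most
$$\left(\frac{\eta L}6+\frac1e\right)\frac{2(\Delta+1/e)}L\le\left(\eta+\frac1L\right)(\Delta+1)$$
to the average space.

The remaining keys have $m\ge L/2\ge3V$. By part 3 with $\theta=1$, each adds at most $-\ln(1-e^{-L/6})=O(1/L)$.

Finally, $\mathbb E_Hf\le F+2F^2$. Dividing $f$ by $1+2F$ makes it feasible, at a further cost of at most $2F=O(1/L)$. ∎

## D The Trade-off for Weak Features

This appendix proves Theorem 6.

### D.1 Upper Bound on the Saving

Let $d=\lfloor pT\rfloor$, and take a feasible test with $f>0$. By adding unused evaluations, assume that it always reads exactly $d$ distinct coordinates.

Define two distributions on $z$ and the test's coins.

- Under $Q$, we draw $z\sim H$ and independent coins.
- Under $P$, we draw $z\sim G$ and then draw the coins conditioned on acceptance.

Then
$$D_{KL}(P\|Q)=D_{KL}(G\|H)+\mathbb E_G\ln(1/f).$$
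Let $\Pi$ consist of the coins and the values read. The chain rule splits the same divergence as $K_1+K_2$. Here $K_1=D_{KL}(P_\Pi\|Q_\Pi)$, and $K_2$ is the conditional divergence of the unread coordinates given $\Pi$. Acceptance is determined by $\Pi$, is certain under $P$, and has probability at most $F$ under $Q$. Thus $K_1\ge L$.

Let $\Sigma_1$ and $\Sigma_2$ be the sums of the read and unread coordinates. Under $Q$, even for an adaptive test, $\Sigma_1$ is a sum of $d$ independent uniform signs. Eq. 4 gives $\beta\,\mathbb E_P\Sigma_1\le K_1+d\beta^2/2$ for all $\beta>0$. Optimizing over $\beta$ yields $\mathbb E_P\Sigma_1\le\sqrt{2dK_1}$.

Under $Q$ and given $\Pi$, the unread coordinates are also independent uniform signs. Applying Eq. 4 conditionally, averaging, and then optimizing gives $\mathbb E_P\Sigma_2\le\sqrt{2(T-d)K_2}$.

The two expectations sum to $T\delta=\sqrt{2DT}$. With $\bar p=d/T$, we obtain
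$$\sqrt D\le\sqrt{\bar pK_1}+\sqrt{(1-\bar p)K_2},$$
and therefore
$$K_1+K_2\ge K_1+\frac{(\sqrt D-\sqrt{\bar pK_1})_+^2}{1-\bar p}.\tag{7}$$
Where the positive part is nonzero, the derivative of the right side with respect to $\sqrt{K_1}$ is $2(\sqrt{K_1}-\sqrt{\bar pD})/(1-\bar p)$. So the right side is increasing for $K_1\ge\bar pD$. Since $K_1\ge L>D$, we may replace $K_1$ by $L$ there. This yields
$$L-\mathbb E_G\ln\frac1f\le D_{KL}(G\|H)-\frac{(\sqrt D-\sqrt{\bar pL})_+^2}{1-\bar p}.$$
The right side tends to $\Psi(L)$ as $T\to\infty$.

### D.2 Lower Bound on the Saving

Read a uniformly random set of $k=\lfloor qT\rfloor$ coordinates, and accept if their sum is at least $\tau\sqrt k$. The acceptance probability $f_T$ depends on $z$ only through $y_T=T^{-1/2}\sum_tz_t$. If $y_T\to y$, the central limit theorem for the hypergeometric distribution gives
$$f_T\to f_\infty(y)=\bar\Phi\left(\frac{\tau-\sqrt q\,y}{\sqrt{1-q}}\right).$$
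The statistic $y_T$ converges in law to $N(0,1)$ under $H$, and to $N(\sqrt{2D},1)$ under $G$. In particular, $\mathbb E_Hf_T\to\bar\Phi(\tau)=F$.

For fixed $\eta\in(0,1)$, the function $(1-\eta)f_T+\eta F/2$ is therefore feasible for large $T$. Its logarithm is bounded, so we may pass to the limit in its objective. Then letting $\eta\to0$ gives
$$\limsup_{T\to\infty}R_{\lfloor pT\rfloor}(F)\le\mathbb E\,J(\chi),\qquad J=-\ln\bar\Phi.$$
Here $\chi$ is normal, with variance $q/(1-q)$ and mean
$$x_0=\frac{\tau-\sqrt{2qD}}{\sqrt{1-q}}>0.$$
The normal hazard rate $J'$ satisfies $J'(x)\ge x$ and $0<J''(x)<1$ for all real $x$ [Sampford 1953]. Taylor's theorem at $x_0$ then gives
$$\liminf_{T\to\infty}\Delta_T\ge L-J(x_0)-\frac q{2(1-q)}.\tag{8}$$
Expanding the squares and using the definition of $q$,
$$\frac{\tau^2-x_0^2}2=L'-\frac{(\sqrt{L'}-\sqrt{qD})^2}{1-q}=D-\frac{(\sqrt D-\sqrt{qL'})^2}{1-q}=\Psi(L').$$
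Since $qD\le qL'\le D$, we have $(\sqrt D-\sqrt{qL'})^2\le D(1-\sqrt q)^2\le D(1-q)$. So $\Psi(L')\ge0$, and hence $x_0\le\tau$. Therefore
$$L-J(x_0)=\int_{x_0}^\tau J'(x)\,dx\ge\frac{\tau^2-x_0^2}2=\Psi(L').$$
Together with Eq. 8, this proves the left inequality of the theorem.

### D.3 Comparing the Bounds

Let $F\to0$ with $D/L$ bounded away from one. Eventually $D/L'\le\kappa$ for some constant $\kappa<1$. Then
$$\frac q{1-q}\le\frac D{(1-\kappa)L'}=o(D).$$
If $p\ge D/L'$, then $\Psi(L)=\Psi(L')=D$. Otherwise,
$$0\le\Psi(L)-\Psi(L')\le\frac{2\sqrt{pD}\,(\sqrt L-\sqrt{L'})}{1-p}\le\frac{2D(\sqrt{L/L'}-1)}{1-\kappa}=o(D).$$
Both estimates are uniform in $p$. ∎

## E Additional Considerations

### E.1 Steering Combined with Sandwiching

The depth of a test bounds the evaluations on every query, including keys. We can also spare most non-keys from any evaluation.

For $\alpha\in(F,1)$, let the test reject immediately with probability $1-\alpha$. Otherwise it runs an optimal test for rate $F/\alpha$. A non-key then reaches the model with probability at most $\alpha$, and the space per key is $\ln(1/\alpha)+R_d(F/\alpha)$. The saving is thus that of an SLBF at rate $F/\alpha$.

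For example, take $\alpha=\sqrt F$ in the weak feature model, with $F\to0$ and $2D/L$ bounded away from one. Asymptotically all of the saving remains, no query reads more than a fraction $2D/L$ of the features, and a non-key reads any feature with probability at most $\sqrt F$.

### E.2 A Model That Must Be Read in Full

Let $H$ be uniform on $\{-1,1\}^T$, and let $G/H=1+\frac12\prod_tz_t$. The divergence is a positive constant. However, every leaf of a decision tree of depth less than $T$ has the same probability under $G$ and $H$. Hence $\mathbb E_Gf=\mathbb E_Hf$ for all $f\in\mathcal F_{T-1}$, and Jensen's inequality gives $R_{T-1}(F)=L$. The divergence alone therefore does not determine how many evaluations are needed.
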